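# Branching lazy ABC

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ summary statistics and tolerance $\epsilon$, approximate Bayesian computation (ABC) spends order $\epsilon^{-d}$ simulations on each effective sample. This paper shows that the dependence on $\epsilon$ can disappear when partial simulations can be copied as well as abandoned. The proposed algorithm reads only final summaries and estimates the ABC likelihood without bias. Suppose that the conditional density of the summaries at each checkpoint satisfies a polynomial tail bound after an unknown affine standardisation, and that no stage shrinks its volume by more than a constant factor. Then for fixed $d$ and typical data the cost per effective sample is $O\{(\sum_k\tau_k^{1/2})^2\}$, where $\tau_k$ is the run time left at checkpoint $k$. For a class of partially observed Itô processes, with cost proportional to simulated time, this is a bounded number of simulations at every tolerance. Under a further contraction condition, a local minimax bound shows that the sum is sharp for methods reading only final summaries, apart from constants and its first few terms. Methods which only abandon simulations still pay $\epsilon^{-d}$. If a Gaussian surrogate predicts each stage to within bounded $\chi^2$ divergence, a variant has simulation cost polynomial in $d$.

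## 1 Introduction

ABC replaces an intractable likelihood by the probability that $d$ simulated summaries fall within distance $\epsilon$ of the observed ones. This probability has order $\epsilon^d$, so accuracy is expensive. For smooth models, the best choice of $\epsilon$ gives mean squared error of order $N^{-4/(d+4)}$ from computing time $N$ (Barber et al., 2015), against $N^{-1}$ for ordinary Monte Carlo. Lazy ABC (Prangle, 2016) saves time by stopping unpromising simulations at random and reweighting the rest. That paper leaves open how to automate the stopping rule, and closes by suggesting that partial simulations might be continued many times.

This paper shows that the second suggestion can change the rate of convergence, and that no model-specific stopping rule is needed. Consider a Brownian motion observed at time 1. Whether it will finish within about $2^{-k/2}$ of a target is largely settled when a fraction $2^{-k}$ of the run remains. If promising runs are copied at these times, each further refinement of the match is cheaper than the last, and the costs are summable. The difficulty is to do this for a simulator whose state, geometry and scaling are unknown.

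*Branching lazy ABC* judges a partial simulation by running a few pilot continuations and fitting a Cauchy density to their outputs. The value of this density at the observations decides whether the simulation is abandoned, continued or copied. There are three main results. Write $S=\sum_k\tau_k^{1/2}$.

1. Under two affine invariant conditions on the conditional densities of the output, the cost per effective sample is $O(S^2)$ for typical data, with no other dependence on $\epsilon$ (Theorem 2). When $S$ is bounded and suitable uniformity holds, posterior expectations given the summaries are estimated at rate $N^{-1}$ for every fixed $d$ (Corollary 1).
2. Around every simulator which also contracts geometrically, no method reading only final outputs improves on $S^2$, apart from constants and the first few terms of $S$. This holds on a set of datasets with probability bounded below. Without copying, order $\epsilon^{-d}$ is necessary even if the whole state is visible (Theorem 3).
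3. Any surrogate family which predicts each stage to within a $\chi^2$ factor $K$ can be corrected to arbitrary relative accuracy. The simulation cost is linear in a VC dimension of the family and quadratic in $K$ (Theorem 4). This gives cost polynomial in $d$ for a class of non-Gaussian models.

The algorithmic ingredients are established. Splitting goes back to Kahn and Harris (1951), and pilot lookahead is reviewed by Lin et al. (2013). Prescott et al. (2021) allow repeated continuation at one decision point of an ABC simulation. The closest methods are those of Del Moral and Murray (2015), who resample at intermediate times to reach precise observations, and Park and Ionides (2020), who build a guide from forward simulations. The latter prove error bounds with favourable dependence on dimension, under an assumption on the accuracy of the guide. Here the accuracy of the fitted guide is proved, its cost is counted, and the bounds are uniform in $\epsilon$.

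Giles and Haji-Ali (2024) branch paths at geometrically spaced times to price digital options, and Gupta and Juneja (2026) optimise splitting for terminal distributions. Milstein et al. (2004) estimate diffusion transition densities at the Monte Carlo rate, using a reverse process built from the coefficients. Within ABC, Prangle et al. (2018) give an asymptotic argument that a rare event method has cost of order $\{d\log(1/\epsilon)\}^2$. Their method perturbs the simulator's random inputs by MCMC. None of these forms of access to coefficients or random inputs is used below.

Section 2 sets out the framework and Section 3 gives the algorithm. Section 4 states the results on efficiency. Sections 5 and 6 apply them to continuous time models and to count data, and Section 7 is a discussion. The longer proofs are in the appendices.

## 2 ABC with a resumable simulator

### 2.1 Notation

The parameter $\theta$ is fixed and suppressed except in Corollary 1. A *resumable simulator* generates states $X_0=x_0,X_1,\dots,X_n$ in standard Borel spaces. Stage $k$ draws $X_{k+1}$ from a kernel $P_k(X_k,\cdot)$, and the summaries $Y\in\mathbb R^d$ are a function of $X_n$. The state $X_k$ is taken to record the whole run up to *checkpoint* $k$, so the Markov form is no restriction. A stored state can be continued repeatedly with fresh randomness.

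Let $U$ be independent noise with a bounded density, and let $\kappa_\epsilon$ be the density of $\epsilon U$. Unless stated otherwise $U$ is uniform on the unit ball of a norm. Then $\kappa_\epsilon$ is the usual acceptance indicator divided by the volume $v_\epsilon\propto\epsilon^d$ of the acceptance region. Put
$$
\tilde Y=Y+\epsilon U,\qquad \gamma_k(y)=\mathrm E[\kappa_\epsilon(y-Y)\mid X_k],\qquad L(y)=\gamma_0(y).
$$
Thus $L(y)$ is the ABC likelihood of observed summaries $y$, and $\gamma_k$ is the conditional density of $\tilde Y$. For each $y$, the sequence $\gamma_k(y)$ is a martingale. The notation $y\sim L$ means that the data are drawn from the density $L$, independently of the algorithm.

### 2.2 Cost

Let $\tau_0\ge\dots\ge\tau_{n-1}>0$ be known numbers, and put $\tau_n=0$. From any state at checkpoint $k$, running to the next checkpoint or to the end is assumed to take expected time at most $\tau_k$. Overheads such as copying a state may be included in $\tau_k$. Define
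$$
S=\sum_{k=0}^{n-1}\tau_k^{1/2}.
$$
For an unbiased estimator $\hat L$ of $L(y)>0$ with run time $T$, the *cost per effective sample* is
$$
\operatorname{cost}(y)=\mathrm E(T)\,\mathrm E(\hat L^2)/L(y)^2 .
$$
This is the reciprocal of the efficiency used by Prangle (2016). If a full run takes time $\tau_0$, standard ABC has cost $\tau_0/\{v_\epsilon L(y)\}$.

## 3 Branching lazy ABC

Algorithm 1 maintains a population of weighted partial simulations, called particles. The continuation probability $\alpha$ of lazy ABC becomes an expected number of continuations, which may exceed 1.

> **Algorithm 1: Branching lazy ABC**
>
> **Input:** Observed summaries $y$. Pilot sizes $m_k$ and constants $a_k>0$. A rule for fitting a strictly positive density to a sample.
>
> Generation 0 is one particle with state $x_0$ and weight 1. For $k=0,\dots,n-1$, treat each particle $(x,w)$ of generation $k$ independently as follows.
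>
> 1. Run $m_k$ independent pilots from $x$ to the end, and add independent copies of $\epsilon U$ to their outputs. Fit a density $q_k$ to the results.
> 2. Set $w_k=q_0(y)/\{a_kq_k(y)\}$ and $\alpha=w/w_k$, where $q_0$ is the density fitted in generation 0.
> 3. Draw $J\in\{\lfloor\alpha\rfloor,\lfloor\alpha\rfloor+1\}$ with mean $\alpha$.
> 4. Run stage $k$ from $x$ independently $J$ times. Put the resulting states in generation $k+1$, each with weight $w_k$.
>
> **Output:** $\hat L=\sum w\,\kappa_\epsilon(y-Y)$, summed over generation $n$.

**Theorem 1.** *For every simulator and all inputs, Algorithm 1 terminates almost surely and $\hat L$ is a non-negative unbiased estimator of $L(y)$.*

*Proof.* There are finitely many generations, and each particle has finitely many children. Given its pilots, a particle's children contribute $\alpha w_k\gamma_k(y)=w\gamma_k(y)$ in expectation to the weighted sum of $\gamma_{k+1}(y)$. Hence the weighted sum of $\gamma_k(y)$ over generation $k$ has the same mean for every $k$. It equals $L(y)$ at $k=0$ and $\hat L$ at $k=n$. ∎

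The *default* inputs are
$$
m_k=m=(d+1)(2d+3),\qquad a_k=(\tau_0/\tau_k)^{1/2},
$$
with the Cauchy density
$$
q(y)\propto(\det\hat\Sigma)^{-1/2}\{1+(y-\hat\mu)^\top\hat\Sigma^{-1}(y-\hat\mu)\}^{-(d+1)/2}.
$$
Here $\hat\mu$ and $\hat\Sigma$ are the mean and covariance of the pilot sample, with divisor $m$. Once the checkpoints are placed, the default algorithm needs only their timings.

## 4 Efficiency

### 4.1 Upper bound

Suppose that for $0\le k\le n$ there are vectors $\mu_k$ and invertible matrices $A_k$, which may depend on $X_k$ and are unknown to the algorithm. Write $V_k=|\det A_k|$ and $z_k(y)=A_k^{-1}(y-\mu_k)$. The conditions are that almost surely, for some constant $K\ge2$,

- **C1** $\gamma_k(y)\le KV_k^{-1}(1+|z_k(y)|)^{-(5d+3)}$ for all $y$ and $0\le k\le n$;
- **C2** $V_{k+1}\ge V_k/K$ for $0\le k<n$.

Condition C1 says that the remaining uncertainty is spread over some ellipsoid. Condition C2 says that no single stage removes too much of it. Neither asks for smoothness, a lower bound on a density, or any structure in the state.

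In Sections 4.1 and 4.2 and their proofs, $C$ and $c$ are positive constants depending only on $d$ and $K$.

**Theorem 2.** *Assume C1 and C2. The default algorithm satisfies*
$$
\int \operatorname{cost}(y)^{1/2}L(y)\,dy\le CS. \tag{1}
$$
*In particular, if $y\sim L$ then $\operatorname{cost}(y)\le CS^2/\delta^2$ with probability at least $1-\delta$. If the matrices $A_k$ are non-random, then for every $y$*
$$
\mathrm E(T)\le C\tau_0^{1/2}S\,(1+|z_0(y)|)^{d+1},\qquad
\mathrm E(\hat L^2)\le \frac{CS}{\tau_0^{1/2}V_0^{2}}\,(1+|z_0(y)|)^{-(d+1)}, \tag{2}
$$
*and so $\operatorname{cost}(y)\le CS^2/\{V_0L(y)\}^2$.*

*Proof.* See Appendix B. ∎

If $\tau_k$ decreases geometrically, then $S^2=O(\tau_0)$ however many stages are used. In general $S^2\le n^2\tau_0$.

For posterior inference, draw $\theta_1,\dots,\theta_N$ from the prior and obtain independent default estimates $\hat L_i$. For a bounded function $h$, let $\hat h=\sum_i\hat L_ih(\theta_i)/\sum_i\hat L_i$, with $0/0=0$.

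**Corollary 1.** *Suppose that for every $\theta$ and $\epsilon\in(0,1)$ the checkpoints are placed so that C1 and C2 hold with non-random $A_k$. Suppose that $K$, $S$, $1/\tau_0$, $|\mu_0|$ and $\|A_0^{-1}\|$ are bounded uniformly in $\theta$ and $\epsilon$. Then for almost every $y$ under the prior predictive distribution, if $\epsilon$ tends to zero sufficiently fast with $N$, the expected time is $O(N)$ and*
$$
\mathrm E\big(\hat h-\mathrm E[h(\theta)\mid Y=y]\big)^2=O(N^{-1}).
$$

*Proof.* Take $|h|\le1$. Put $Z_\epsilon=\mathrm E\hat L_1$ and $G_\epsilon=\mathrm E[\hat L_1h(\theta_1)]$, with sample versions $\hat Z$ and $\hat G$. Then
$$
|\hat h-G_\epsilon/Z_\epsilon|\le(|\hat G-G_\epsilon|+|\hat Z-Z_\epsilon|)/Z_\epsilon ,
$$
so the mean square of the left side is at most $4\mathrm E(\hat L_1^2)/(NZ_\epsilon^2)$. By (2), both $\mathrm E(\hat L_1^2)$ and the expected time per estimate are bounded uniformly in $\epsilon$.

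By C1 the density of $\tilde Y$ is bounded uniformly in $\epsilon$, so $Y$ has a bounded density. Lebesgue's differentiation theorem shows that, for almost every $y$, $Z_\epsilon$ has a positive limit and $G_\epsilon/Z_\epsilon\to\mathrm E[h(\theta)\mid Y=y]$. Choose $\epsilon$ small enough to make this last error at most $N^{-1/2}$. ∎

### 4.2 Lower bounds

In this section stage $k$ takes time exactly $\tau_k-\tau_{k+1}>0$. Two classes of method are compared. Both may be adaptive, randomised and biased.

- An *output-only* method may run a stage from any state it has generated, as often as it likes. It observes only values of $Y$. Algorithm 1 is of this kind.
- A *non-branching* method may start runs from $x_0$, inspect their full states, and pause or abandon them at any moment, even within a stage. It never copies a run. This class contains lazy ABC with any number of stopping decisions.

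Fix a simulator $P$. Let $\mathcal N$ contain the simulators $P'$ with the same states, output map and timings whose kernels satisfy $2^{-1/n}\le dP_k'/dP_k\le2^{1/n}$. Write $L'$ for the ABC likelihood under $P'$. For each class of method define the local minimax cost
$$
R(y)=\liminf_{N\to\infty}\ \inf\ \sup_{P'\in\mathcal N}\frac{N\,\mathrm E'\{\hat L-L'(y)\}^2}{L(y)^2}.
$$
The infimum is over methods in the class with expected time at most $N$ throughout $\mathcal N$. These methods may be designed with full knowledge of $P$. Denote the two costs by $R_{\rm out}$ and $R_{\rm lazy}$.

Redundant checkpoints increase $S$ without making the problem harder. The next condition excludes them.

- **C3** $V_j\le K(1-1/K)^{j-k}V_k$ almost surely, for $0\le k\le j\le n$.

**Theorem 3.** *Let $P$ be any simulator satisfying C1 and C2.*

*(a) Averaging independent runs of the default algorithm gives $R_{\rm out}(y)\le CS^2/\delta^2$ on a set of probability at least $1-\delta$ under $L$.*

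*(b) If C3 also holds, there is an integer $b$, depending only on $d$ and $K$, such that*
$$
R_{\rm out}(y)\ge c\Big(\sum_{k=b}^{n-1}\tau_k^{1/2}\Big)^2
$$
*on a set of probability at least $c$ under $L$.*

*(c) If $v_\epsilon\le V_0/(2K^2)$, then for every $y$ with $L(y)>0$,*
$$
R_{\rm lazy}(y)\ge\frac{(\tau_0-\tau_1)V_0}{128K^2v_\epsilon}.
$$

*Proof.* See Appendix C. ∎

The sum in (b) is at least $S-b\tau_0^{1/2}$. So suppose C1–C3 hold with fixed $d$, $K$ and $\tau_0$ as $\epsilon\to0$. Then $R_{\rm out}(y)$ stays bounded in probability if and only if $S$ stays bounded. When it does, the default algorithm achieves this.

### 4.3 High dimensional summaries

The constant in Theorem 2 may grow very quickly with $d$. This can be avoided when some surrogate family is roughly right, such as the Gaussian family of synthetic likelihood (Wood, 2010).

Let $\mathcal Q$ be a countable, uniformly bounded family of strictly positive densities. The value of the bound plays no part in the result. Suppose the sets $\{f>2g\}$, for $f,g\in\mathcal Q$, have VC dimension at most $\nu\ge1$. For Gaussians these sets are defined by quadratic inequalities, so one can take $\nu=(d+1)(d+2)/2$. Any bounded kernel $\kappa_\epsilon$ is allowed, and C1 and C2 are replaced by one average condition.

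- **C4** For each $k<n$ there is $\varphi_k\in\mathcal Q$, depending on $X_k$, with $\mathrm E[\gamma_{k+1}(\tilde Y)/\varphi_k(\tilde Y)]\le K$.

Equivalently, the expected $\chi^2$ divergence of $\gamma_{k+1}$ from $\varphi_k$ is at most $K-1$. The algorithm is not told $\varphi_k$.

**Theorem 4.** *Assume C4 and let $\eta\in(0,1)$. There are inputs to Algorithm 1, depending only on $\mathcal Q$, $K$ and $\eta$, for which the following holds when $y\sim L$. The error satisfies $\mathrm E|\hat L/L(y)-1|\le\eta$. With probability at least $1-\eta$ the simulation time is at most*
$$
C_0\,\nu K^2\eta^{-11}\sum_{k=0}^{n-1}(k+1)^{16}\tau_k ,
$$
*where $C_0$ is an absolute constant. Time spent fitting densities is not counted.*

*Proof.* See Appendix D. ∎

Misspecification of the surrogate therefore affects run time only. This resembles the amplification of crude approximate counting by Sinclair and Jerrum (1989). The exponents have not been optimised.

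## 5 Example: continuous time models

Here a simulator runs over $[0,1]$ and checkpoint $k$ is at time $t_k$, with $t_n=1$. Unless stated otherwise cost is simulated time, so $\tau_k=1-t_k$. Take $\epsilon\in(0,1)$.

### 5.1 Partially observed Itô processes

Let $(\mathcal F_t)$ be the filtration of the simulator's full state, and let $W$ be an $(\mathcal F_t)$ Brownian motion. The output is $Y=Y_1$, where
$$
Y_t=Y_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u\in\mathbb R^d
$$
and $b,\sigma$ are progressively measurable. Suppose there are constants $\Lambda$, $\Lambda_p$ and $\beta\in(0,1/2]$ such that, for all $p\ge2$ and $t\le u$,
$$
|b_t|\le\Lambda,\qquad \Lambda^{-1}I\preceq\sigma_t\sigma_t^\top\preceq\Lambda I,\qquad
\mathrm E[\|\sigma_u-\sigma_t\|^p\mid\mathcal F_t]\le\Lambda_p(u-t)^{\beta p}. \tag{3}
$$
The process $Y_t$ need not be Markov. For instance $\sigma_t$ may be a Hölder function of $Y_t$, of its running maxima, and of a hidden diffusion with bounded coefficients.

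**Proposition 1.** *Assume (3). Let $n=\lceil2\log_2(1/\epsilon)\rceil$ and $t_k=1-2^{-k}$ for $k<n$. Then C1–C3 hold with $\mu_k=Y_{t_k}$, $A_k=2^{-k/2}I$ and $K$ independent of $\epsilon$.*

*Proof.* See Appendix E. ∎

In this case $S<3.5$, so Theorem 2 gives
$$
\operatorname{cost}(y)\le C/L(y)^2\quad\text{for every }y\text{ and every }\epsilon .
$$
Corollary 1 applies if $Y_0$ and the constants in (3) are bounded uniformly in $\theta$, with a common $\beta$. By contrast, Theorem 3(c) gives $R_{\rm lazy}(y)\ge c\epsilon^{-d}$ for small $\epsilon$.

If every call to the simulator has a fixed overhead $\tau_*$, take $\tau_k=2^{-k}+\tau_*$. The bound on cost is then multiplied by a factor of order $1+\tau_*n^2$.

### 5.2 Degenerate noise and early observations

Suppose $Y$ given $X_k$ is Gaussian with covariance $\Sigma_k$. The kernel $\kappa_\epsilon$ is at most a constant multiple of the $N(0,\epsilon^2I)$ density, so C1 holds with $A_k=(\Sigma_k+\epsilon^2I)^{1/2}$. In the next two cases $W$ is scalar.

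For $Y=(W_1,\int_0^1W_t\,dt)$ use the checkpoints of Proposition 1. With $s=1-t_k$, the determinant $V_k^2$ is comparable to $s^4+\epsilon^2s+\epsilon^4$, which gives C2. The cost is again bounded. The algorithm is not told that the two summaries concentrate at different rates.

For $Y=(W_{1/2},W_1)$, place such a sequence of checkpoints in each half of $[0,1]$. Then $V_k^2$ is comparable to $2^{-k}$, so C1–C3 hold. Half of the $\tau_k$ exceed $1/2$, so $S$ has order $\log(1/\epsilon)$. By Theorem 3, order $\log^2(1/\epsilon)$ is both sufficient and necessary for output-only methods.

### 5.3 Many summaries

Let $\sigma$ be an unknown constant invertible matrix with $\|\sigma\|\le1$, and let $b$ be any progressively measurable drift with $|\sigma^{-1}b_t|\le B$. Use standard Gaussian $U$. Put $1-t_k=\{1-1/(32d)\}^k$ for $k<n$, with $n$ large enough that $1-t_{n-1}\le\epsilon^2/(32d)$.

Let $\varphi_k$ be the $N(Y_{t_k},\Sigma_k)$ density, where now $\Sigma_k=(1-t_k)\sigma\sigma^\top+\epsilon^2I$. The eigenvalues $\rho_i^2$ of $I-\Sigma_k^{-1}\Sigma_{k+1}$ are at most $1/(32d)$. When $b=0$, the variable $\log\{\varphi_{k+1}(\tilde Y)/\varphi_k(\tilde Y)\}$ is distributed as $\sum_i\{\rho_iG_iG_i'-\frac12\log(1-\rho_i^2)\}$ for independent standard normals $G_i,G_i'$. So the fourth moment of the ratio is
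$$
\prod_i(1-\rho_i^2)^{-2}(1-16\rho_i^2)^{-1/2}\le2 .
$$
Under the driftless law, the Girsanov density over any subinterval has conditional $p$th moment at most $e^{p(p-1)B^2/2}$. The Cauchy–Schwarz and Jensen inequalities respectively give
$$
\mathrm E\big[(\varphi_{k+1}/\varphi_k)^2(\tilde Y)\big]\le\sqrt2\,e^{B^2/2},\qquad
\mathrm E\big[(\gamma_{k+1}/\varphi_{k+1})^2(\tilde Y)\big]\le e^{3B^2}.
$$

Let $\mathcal Q$ contain the Gaussians with rational parameters and covariance at least $\epsilon^2I$. Each $\varphi_k$ is at most twice some member of $\mathcal Q$. Another use of Cauchy–Schwarz gives C4 with $K=3e^{2B^2}$. Theorem 4 then bounds the simulated time by a constant times $e^{4B^2}\eta^{-11}d^{19}$. This is polynomial in $d$ and free of $\epsilon$.

## 6 Example: exact matching of counts

Consider a hidden Markov model run for $M=2^{n-1}$ steps, with a finite irreducible hidden chain. Each step emits one of the vectors $0,e_1,\dots,e_d$, and each of these has positive probability in every hidden state. The output $Y$ is the sum of the emissions. With the maximum norm and $\epsilon=1/2$, one has $L(y)=\Pr(Y=y)$ for integer $y$, so there is no ABC approximation.

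Place checkpoint $k<n$ where $\ell=M2^{-k}$ steps remain. For $k\le n$ take $A_k=(M2^{-k})^{1/2}I$ and $\mu_k=\mathrm E[Y\mid X_k]$. Conditions C2 and C3 are immediate, as is C1 when at most one step remains.

Otherwise, split the remaining emissions into two equal blocks with sums $D_1,D_2$, and let $\bar D_i=D_i-\mathrm E[D_i\mid X_k]$. Given the hidden path the emissions are independent, and each has characteristic function bounded in modulus by $e^{-c|t|^2}$ on $[-\pi,\pi]^d$. By Fourier inversion, the conditional point probabilities of each $D_i$ are at most $C\ell^{-d/2}$.

If $\bar D_1+\bar D_2=x$, then one of the two terms has norm at least $|x|/2$. Conditioning on that term and on the hidden path gives
$$
\Pr(\bar D_1+\bar D_2=x\mid X_k)\le C\ell^{-d/2}\sum_{i=1}^2\Pr(|\bar D_i|\ge|x|/2\mid X_k)\le C\ell^{-d/2}e^{-c|x|^2/\ell}.
$$
The last step uses Azuma's inequality, since the Poisson equation expresses $\bar D_i$ as a martingale with bounded increments plus a bounded term. This proves C1, with constants depending on the model but not on $M$.

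Counting steps, $S^2\le12M$. For counts with $\Pr(Y=y)$ of order $M^{-d/2}$, Theorem 2 gives a cost of $O(M)$ steps per effective sample. This includes any constant overhead per call, because every call makes at least one step. Standard ABC needs order $M^{1+d/2}$ steps, and by Theorem 3(c) so does any non-branching method which is accurate throughout $\mathcal N$.

## 7 Discussion

For the simulators studied here, the factor $\epsilon^{-d}$ in the cost of ABC comes from using each partial simulation at most once. When states can be copied, the cost is governed by how much run time remains as the output is determined to successively finer accuracy.

There are several limitations. Condition C2 requires randomness to reach the output gradually, and it fails if one indivisible draw fixes a continuous summary. Condition C1 must hold for all histories, which typically excludes models with absorbing states, such as epidemics that can die out. Theorem 1 still holds in these cases, but Theorem 2 gives no guarantee. The user must also place the checkpoints, although halving the remaining time sufficed in Sections 5.1 and 6.

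The lower bounds concern methods which treat the kernels as unknown. They do not restrict methods that use the model's equations or control its random inputs. The results also leave aside the choice of summaries and of a proposal for $\theta$.

Finally, the constants are large and no numerical study is reported. Recycling pilots as particles might reduce the constants. A computationally efficient fitting rule for Theorem 4 would also be valuable.

## Appendix A: Moments of the branching estimator

Fix $y$. A *line* is a single run $X_0,\dots,X_n$, together with conditionally independent pilots and a fitted density $q_k$ at each $k<n$. Let $\mathcal G_k$ be generated by its states, pilots and fits up to checkpoint $k$. Define $w_k$ along the line as in Algorithm 1, with $w_{-1}=1$. The ancestry of a generation $k$ particle is a line up to checkpoint $k$. Expectations on the right of the formulas below refer to a single line.

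**Lemma 1.** *Let $H_n\ge0$ be a bounded function of a line and let $H_k=\mathrm E[H_n\mid\mathcal G_k]$. Let $\hat H$ be the weighted sum of $H_n$ over generation $n$. Then*
$$
\mathrm E[\hat H\mid\mathcal G_0]=H_0,\qquad
\operatorname{Var}(\hat H\mid\mathcal G_0)\le\sum_{k<n}\mathrm E[w_kH_{k+1}^2\mid\mathcal G_0]. \tag{4}
$$
*The time $T'$ spent after the pilots of generation 0 satisfies*
$$
\mathrm E[T'\mid\mathcal G_0]\le\sum_{k<n}(\tau_k+m_{k+1}\tau_{k+1})\,\mathrm E[w_k^{-1}\mid\mathcal G_0]. \tag{5}
$$

*Proof.* A generation $k$ particle has $\alpha=w_{k-1}/w_k$ children on average. By induction, for every $\mathcal G_k$-measurable $\psi\ge0$,
$$
\mathrm E\Big[\sum_{\text{generation }k}\psi\ \Big|\ \mathcal G_0\Big]=\mathrm E[\psi/w_{k-1}\mid\mathcal G_0]. \tag{6}
$$
Creating a generation $k+1$ particle and running its pilots takes expected time at most $\tau_k+m_{k+1}\tau_{k+1}$. So (5) follows from (6) with $\psi=1$.

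As in Theorem 1, the weighted sums of $H_k$ over successive generations form a martingale from $H_0$ to $\hat H$. Given everything up to the fits of generation $k$, the particles contribute independently to its next increment. Since $\operatorname{Var}(J)\le\alpha$, each contribution has variance
$$
w_k^2\{\alpha\operatorname{Var}(H_{k+1}\mid\mathcal G_k)+\operatorname{Var}(J)H_k^2\}\le w_{k-1}w_k\,\mathrm E[H_{k+1}^2\mid\mathcal G_k].
$$
Summing over particles with (6), and then over $k$, gives (4). ∎

## Appendix B: Proof of Theorem 2

Define $f_k(y)=V_k^{-1}(1+|z_k(y)|)^{-(d+1)}$. The first step shows that the fitted density is comparable to $f_k$ in both directions.

**Lemma 2.** *Under C1, the default fit satisfies $\mathrm E[q_k(y)\mid X_k]\le Cf_k(y)$ and $\mathrm E[1/q_k(y)\mid X_k]\le C/f_k(y)$ for all $y$.*

*Proof.* The fit is affine equivariant, so assume $\mu_k=0$ and $A_k=I$. The pilot values $Z_1,\dots,Z_m$ are then independent with density at most $K(1+|z|)^{-(5d+3)}$. Put
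$$
\rho=1+\max_i|Z_i|,\qquad \lambda=\min\{1,\lambda_{\min}(\hat\Sigma)^{1/2}\}.
$$
The eigenvalues of $\hat\Sigma$ lie in $[\lambda^2,\rho^2]$. Also $1+|y-\hat\mu|\le\rho(1+|y|)$ and $\rho+|y-\hat\mu|\ge1+|y|$. Therefore
$$
q_k(y)\le C\lambda^{-d}\rho^{d+1}f_k(y),\qquad 1/q_k(y)\le C\lambda^{-(d+1)}\rho^{2d+1}/f_k(y).
$$
The density bound gives $\mathrm E\rho^{4d+2}\le C$. By Cauchy–Schwarz it remains to show that $\mathrm E\lambda^{-(2d+2)}\le C$.

Divide the pilots into $2d+3$ groups of size $d+1$. For one group, let $D$ be the $d\times d$ matrix whose columns are the differences from the group's first point. For every unit vector $u$ one has $|D^\top u|^2\le2dm\,u^\top\hat\Sigma u$. So if $\lambda\le t<1$, the least singular value of $D$ is at most $Ct$ in every group.

In that case some column of $D$ lies within $Ct$ of the span of the others. Fix a column, condition on the other points of the group, and project onto a unit normal to that span. Every one dimensional projection of a pilot has density at most $C$, so the event has probability at most $Ct$. The groups are independent, giving $\Pr(\lambda\le t)\le(Ct)^{2d+3}$. This implies the required moment bound. ∎

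Now put
$$
F(y)=\sum_{k<n}\tau_k^{1/2}\,\mathrm Ef_k(y),
$$
and drop the argument $y$. Note that $F\ge\tau_0^{1/2}f_0$.

For $k\ge1$, the fit $q_0$ is independent of $(X_k,X_{k+1},q_k)$. Lemma 2 gives $\mathrm E(w_k^{-1})\le Ca_k\mathrm E(f_k)/f_0$. This also holds for $k=0$, because $w_0=1$. By (5),
$$
\mathrm E(T)\le m\tau_0+C\sum_{k<n}\tau_ka_k\mathrm E(f_k)/f_0\le C\tau_0^{1/2}F/f_0. \tag{7}
$$

Conditions C1 and C2 imply
$$
\gamma_{k+1}\le K^2/V_k, \tag{8}
$$
and hence $\mathrm E[\gamma_{k+1}^2\mid X_k]\le K^2\gamma_k/V_k\le K^3f_k^2$. Given $X_k$, the fit $q_k$ is independent of $X_{k+1}$. So Lemma 2 gives $\mathrm E(w_k\gamma_{k+1}^2)\le Ca_k^{-1}f_0\,\mathrm Ef_k$, again including $k=0$. Apply (4) with $H_k=\gamma_k$. Since $H_0=L$ is non-random and $L\le Kf_0$,
$$
\mathrm E(\hat L^2)\le L^2+Cf_0\sum_{k<n}a_k^{-1}\mathrm Ef_k\le C\tau_0^{-1/2}f_0F. \tag{9}
$$
Multiplying (7) and (9) gives $\operatorname{cost}(y)^{1/2}L(y)\le CF(y)$. The integral of $f_k$ is a finite constant depending only on $d$, so $\int F\le CS$. This proves (1), and Markov's inequality gives the probability bound.

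Finally suppose $A_k$ is non-random. By C1 there is $r=r(d,K)$ with
$$
\Pr(|z_k(\tilde Y)|\le r\mid X_k)\ge1/2. \tag{10}
$$
On this event, $1+|A_k^{-1}(y-\tilde Y)|\le(1+r)(1+|z_k(y)|)$. Thus
$$
\mathrm Ef_k(y)\le C\,\mathrm E\big[V_k^{-1}(1+|A_k^{-1}(y-\tilde Y)|)^{-(d+1)}\big]\le C\sup_{y'}L(y')\le C/V_0 .
$$
So $F\le CS/V_0$, and (7) and (9) give (2). ∎

## Appendix C: Proof of Theorem 3

### C.1 Part (a)

For $P'\in\mathcal N$, the law of any continuation has density at most 2 relative to its law under $P$. So C1 and C2 hold for $P'$ with constant $2K$ and the same $\mu_k,A_k$, and its function $F'$ is at most $2F$. Hence (7) and (9) hold uniformly on $\mathcal N$.

Average $\lfloor N/t\rfloor$ independent runs, where $t$ is the right side of (7). This gives $R_{\rm out}(y)\le CF(y)^2/L(y)^2$. Since $\int F\le CS$, Markov's inequality completes the proof.

### C.2 A two point bound

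Parts (b) and (c) use Le Cam's argument. Suppose the records of a method under $P$ and $P'$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two simulators, the error is then at least $|L'-L|/2$ with probability at least $1/4$. So
$$
\text{the larger of the two mean squared errors is at least }(L'-L)^2/16. \tag{11}
$$

If $\psi$ has mean zero under a law $Q$ and $|t\psi|\le1/2$, then $-\log(1+x)\le-x+x^2$ gives
$$
\mathrm{KL}\big(Q\,\|\,(1+t\psi)Q\big)\le t^2\,\mathrm E_Q\psi^2. \tag{12}
$$
By the chain rule, the divergence of an adaptive record is the expected sum, under $P$, of the conditional divergences of its draws.

### C.3 Part (b)

*Reduction to complete runs.* An output-only method learns nothing from a stage until some descendant reaches the end. So postpone each requested stage until the final stage of a descendant is requested, and then perform all outstanding stages on that path. This leaves the law of the observations unchanged and takes no more time. It is therefore enough to consider methods in which each action runs from an existing state, at some checkpoint $k$, to the end at cost $\tau_k$. All states on these runs may be revealed.

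*The perturbation.* Fix $y$, and let $\Delta_j=\gamma_{j+1}(y)-\gamma_j(y)$. For numbers $0\le u_j\le\tau_j^{1/2}$ to be chosen, put
$$
\psi_j=u_jV_j\Delta_j,\qquad P_j^t=(1+t\psi_j)P_j .
$$
Each $\psi_j$ has conditional mean zero, and $|\psi_j|\le K^2u_j$ by (8). So $P^t\in\mathcal N$ for small $t$. Expanding $\mathrm E[\gamma_n\prod_j(1+t\psi_j)]$ gives
$$
L^t(y)=L(y)+tD(y)+O(t^2),\qquad D(y)=\sum_{j<n}u_j\,\mathrm E[V_j\Delta_j^2].
$$

For $j\ge k$, using (8), C3 and C1 in turn,
$$
\mathrm E[\psi_j^2\mid X_k]\le\tau_kK^2\,\mathrm E[V_j\gamma_{j+1}\mid X_k]\le\tau_kK^3(1-1/K)^{j-k}V_k\gamma_k\le\tau_kK^4(1-1/K)^{j-k}.
$$
By (12), a complete run from any state at checkpoint $k$ has divergence at most $K^5t^2\tau_k$. This is proportional to its cost, so the whole record has divergence at most $K^5t^2N$. Taking $t^2=1/(2K^5N)$ in (11) gives
$$
R_{\rm out}(y)\ge\frac{D(y)^2}{32K^5L(y)^2}. \tag{13}
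$$

*The size of $D$.* Write $\|\gamma_k\|^2=\int\gamma_k(y)^2dy$. From (10) with Cauchy–Schwarz, and from C1,
$$
c_1/V_k\le\|\gamma_k\|^2\le K/V_k
$$
for some $c_1=c_1(d,K)>0$. Choose $b$ with $K(1-1/K)^b\le c_1/(2K)$. Then C3 gives $\|\gamma_{k+b}\|^2\ge2K/V_k$ whenever $k+b\le n$. By orthogonality of martingale increments,
$$
\sum_{j=k}^{k+b-1}\int\mathrm E[\Delta_j^2\mid X_k]\,dy=\mathrm E[\|\gamma_{k+b}\|^2\mid X_k]-\|\gamma_k\|^2\ge K/V_k .
$$
By C2, $V_j\ge K^{-b}V_k$ in this range. Therefore
$$
\sum_{j=k}^{k+b-1}\int\mathrm E[V_j\Delta_j^2]\,dy\ge K^{1-b}. \tag{14}
$$

Divide $\{0,\dots,n-1\}$ into consecutive blocks of length $b$, the last possibly incomplete. On each complete block let $u_j$ be the smallest value of $\tau_i^{1/2}$ in the block. On an incomplete block let $u_j=0$. Put $S'=\sum_ju_j$. Since $u_{k-b}\ge\tau_k^{1/2}$ for $b\le k<n$, one has $S'\ge\sum_{k=b}^{n-1}\tau_k^{1/2}$.

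Assume $S'>0$, as otherwise there is nothing to prove. By (14), $\int D\ge c_2S'$ with $c_2=K^{1-b}/b$. By (8), $D(y)\le K^2S'L(y)$. So when $y\sim L$, the ratio $D(y)/\{S'L(y)\}$ lies in $[0,K^2]$ and has mean at least $c_2$. It is therefore at least $c_2/2$ with probability at least $c_2/(2K^2)$. Part (b) now follows from (13).

### C.4 Part (c)

Leave the first stage unchanged. Given $X_1$, multiply the law of the rest of the run by $1+t\psi$, where $\psi=\gamma_n(y)-\gamma_1(y)$. This multiplies $P_j$, for $j\ge1$, by $\{1+t(\gamma_{j+1}-\gamma_1)\}/\{1+t(\gamma_j-\gamma_1)\}$. The new simulator is therefore in $\mathcal N$ for small $t$.

For the uniform kernel $\gamma_n^2=\gamma_n/v_\epsilon$, and (8) gives $\gamma_1\le K^2/V_0\le1/(2v_\epsilon)$. Hence
$$
L^t-L=t\,\mathrm E\psi^2=t(L/v_\epsilon-\mathrm E\gamma_1^2)\ge\frac{tL}{2v_\epsilon},\qquad
\mathrm E[\psi^2\mid X_1]\le\frac{K^2}{V_0v_\epsilon}.
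$$

Whenever a run reaches checkpoint 1, reveal its entire future at no cost. This can only help the method. Runs are never copied, so the expected number reaching checkpoint 1 is at most $N/(\tau_0-\tau_1)$. By (12), the record has divergence at most $t^2K^2N/\{(\tau_0-\tau_1)V_0v_\epsilon\}$. Choose $t$ to make this $1/2$ and apply (11). ∎

## Appendix D: Proof of Theorem 4

The fitting rule must compete with $\varphi_k$, which may not be identifiable from the pilots. The next lemma provides such a rule. Its minimax step is the argument for stable lotteries in committee selection of Cheng et al. (2020).

Two standard facts are used. Intersections of $r$ sets from a class of VC dimension $\nu$ form a class of VC dimension at most $2\nu r\log_2(3r)$ (Blumer et al., 1989). For a class of VC dimension $\nu'$, the expected largest difference between empirical and true probabilities in a sample of size $m$ is at most an absolute constant times $(\nu'/m)^{1/2}$ (Vershynin, 2018, Section 8.3).

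**Lemma 3.** *Let $r\ge2$ be an integer. There is a randomised rule taking $m=O(\nu r^4)$ points to a strictly positive density $q$, with the following property. If $Z,Z_1,\dots,Z_m$ are independent with any common law and $q$ is fitted to $Z_1,\dots,Z_m$, then*
$$
\Pr\{f(Z)>2r\,q(Z)\}\le2/r\quad\text{for every }f\in\mathcal Q .
$$

*Proof.* Let $B$ bound the members of $\mathcal Q$, and give each $f$ the vector $(\lfloor\log_2\{B/f(Z_i)\}\rfloor)_{i\le m}\in\mathbb N^m$. By Dickson's lemma a subset of $\mathbb N^m$ has finitely many minimal elements. So there is a finite $\mathcal Q'\subseteq\mathcal Q$ such that every $f\in\mathcal Q$ has some $f'\in\mathcal Q'$ with $f(Z_i)\le2f'(Z_i)$ for all $i$.

Consider the game in which one player picks $f'\in\mathcal Q'$ and the other picks $g_1,\dots,g_r\in\mathcal Q'$. The first player receives the fraction of sample points at which $f'>\max_jg_j$. Against any mixed strategy, the second player can draw the $g_j$ independently from that same strategy. By symmetry the expected payoff is then at most $1/(r+1)$. By the minimax theorem, a single distribution for $(g_1,\dots,g_r)$ achieves this against every $f'$.

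Draw from this distribution and put $q=r^{-1}\sum_jg_j$. For each $f\in\mathcal Q$, the set $\bigcap_j\{f>2g_j\}$ has expected empirical probability at most $1/(r+1)$. By the two facts above, its expected true probability exceeds this by at most $1/r$ when $m$ is a large enough multiple of $\nu r^4$. This set contains $\{f>2rq\}$. ∎

Choose
$$
r_k=\lceil16(k+1)^2/\eta\rceil,\qquad \lambda_k=2Kr_k^2,\qquad a_k=\lambda_kr_k^2,
$$
and fit $q_k$ by Lemma 3 with $r=r_k$. Note that $\rho=\sum_k1/r_k<\eta/9$.

*Accuracy of the fits.* Along a single line, C4 and Markov's inequality give $\Pr\{\gamma_{k+1}(\tilde Y)>Kr_k\varphi_k(\tilde Y)\}\le1/r_k$. Given $X_k$, the line's own $\tilde Y$ is independent of the pilots at checkpoint $k$ and has the same law as each of them. So Lemma 3 yields
$$
\Pr\{\gamma_{k+1}(\tilde Y)>\lambda_kq_k(\tilde Y)\}\le3/r_k. \tag{15}
$$
Jensen's inequality gives $\int L^2/\varphi_0\le\mathrm E\int\gamma_1^2/\varphi_0\le K$. The same argument then shows that for $y\sim L$,
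$$
\Pr\{L(y)>\lambda_0q_0(y)\}\le3/r_0. \tag{16}
$$

*Error.* Call a line *bad for $y$* if $\gamma_{k+1}(y)>\lambda_kq_k(y)$ for some $k$. Write $\hat L=\hat L_{\rm good}+\hat L_{\rm bad}$ according to the ancestry of the final particles. Given a line, $\tilde Y$ has density $\gamma_n$. So (4) and (15) give
$$
\mathrm E[\hat L_{\rm bad}/L(y)]\le\int\mathrm E[\gamma_n(y);\text{ bad for }y]\,dy=\Pr(\text{bad for }\tilde Y)\le3\rho .
$$

For fixed $y$, apply Lemma 1 with $H_n$ equal to $\gamma_n(y)$ on good lines and zero otherwise. Then $H_{k+1}\le\gamma_{k+1}$, and $H_{k+1}=0$ unless $\gamma_{k+1}\le\lambda_kq_k$. Hence $w_kH_{k+1}^2\le q_0\gamma_{k+1}/r_k^2$, and
$$
\operatorname{Var}(\hat L_{\rm good}\mid y,\mathcal G_0)\le\rho^2q_0(y)L(y).
$$
The conditional means of $\hat L_{\rm good}$ and $\hat L_{\rm bad}$ sum to $L(y)$, and $\mathrm E[q_0(y)/L(y)]\le1$. Therefore $\mathrm E|\hat L/L(y)-1|\le6\rho+\rho\le\eta$.

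*Time.* Each $q_k$ integrates to 1. So multiplying (5) by $q_0(y)/L(y)$ and averaging gives
$$
\mathrm E[Tq_0(y)/L(y)]\le m_0\tau_0+\sum_{k<n}(\tau_k+m_{k+1}\tau_{k+1})a_k=:\bar T=O\Big(\nu K\sum_{k<n}r_k^8\tau_k\Big).
$$
By Markov's inequality and (16), $T\le\lambda_0r_0\bar T$ with probability at least $1-4/r_0\ge1-\eta$. Substituting the values of $r_k$ completes the proof. ∎

## Appendix E: Proof of Proposition 1

Constants here depend on $d$, the norm and the constants in (3). Conditions C2 and C3 are immediate. So is C1 for $k=n$, because $2^{-n}\le\epsilon^2<2^{1-n}$.

For $k<n$, condition on $\mathcal F_{t_k}$, subtract $Y_{t_k}$, and rescale time by $2^k$ and space by $2^{k/2}$. This preserves (3) and leaves a tolerance of at most 1. Let $g_r$ be the $N(0,r^2I)$ density and let $\omega(y)=(1+|y|)^{-(5d+3)}$. Since $\kappa_r\le Cg_r$, it suffices to show that when $Y_0=0$,
$$
u_r(y):=\mathrm Eg_r(y-Y_1)\le C\omega(y)\quad\text{for }0<r\le1. \tag{17}
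$$
The proof compares the scales $r$ and $2r$ by freezing the volatility near time 1, a device of Fournier and Printems (2010).

Put $s=r^{2/(1+\beta)}$ and $\eta=s^{\beta/4}$, so that $r^2/s=\eta^4$ and $s^{1/2+\beta}=\eta^2r$. Suppose $r\le r_0$, where $r_0<1$ is chosen to ensure $\eta\le1/3$. Let
$$
Y'=Y_{1-s}+\sigma_{1-s}(W_1-W_{1-s}).
$$
By (3) and the Burkholder–Davis–Gundy inequality, $\|Y_1-Y'\|_p\le C_p\eta^2r$ for every $p\ge2$. So the event $\mathcal E=\{|Y_1-Y'|>\eta r\}$ has probability at most $C_p\eta^p$.

For $0<\rho\le2$ and any $Z$,
$$
g_\rho(y-Z)\le C\rho^{-d}\omega(y)(1+|Z|)^{5d+3}. \tag{18}
$$
Both $Y_1$ and $Y'$ have bounded moments of every order, and $\eta$ is a positive power of $r$. Cauchy–Schwarz with $p$ large therefore gives
$$
\mathrm E[g_\rho(y-Z);\mathcal E]\le C\eta\,\omega(y)\quad\text{for }Z\in\{Y_1,Y'\},\ r\le\rho\le2r. \tag{19}
$$

Next, with $\lambda=1+\eta$, one has $|x+e|^2\le\lambda^2|x|^2+\lambda^2|e|^2/(\lambda^2-1)$. Hence for $\rho\ge r$ and $|e|\le\eta r$,
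$$
g_\rho(x)\le \exp\{(d+1)\eta\}\,g_{\lambda\rho}(x+e). \tag{20}
$$

Given $\mathcal F_{1-s}$, the mean of $g_\rho(y-Y')$ is a Gaussian density centred at $Y_{1-s}$ with covariance $s\sigma_{1-s}\sigma_{1-s}^\top+\rho^2I$. Since $\lambda r\le2r/\lambda$, comparing determinants gives
$$
\mathrm Eg_{\lambda r}(y-Y')\le(1+4\Lambda\eta^4)^{d/2}\,\mathrm Eg_{2r/\lambda}(y-Y'). \tag{21}
$$

Use (20) off $\mathcal E$ to pass from $Y_1$ at scale $r$ to $Y'$ at scale $\lambda r$. Then use (21), and use (20) again to return to $Y_1$ at scale $2r$. Bounding the contributions from $\mathcal E$ by (19) gives
$$
u_r(y)\le \exp(C\eta)\{u_{2r}(y)+C\eta\,\omega(y)\}.
$$
For $r_0\le r\le2$, (18) gives $u_r\le C\omega$ directly. Iterate the last display along $r,2r,4r,\dots$ until this range is reached. The values of $\eta$ form a geometric sequence with sum bounded independently of $r$, which proves (17). ∎
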